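\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\LL}{\mathcal L}
\newcommand{\DF}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\ND}{\mathcal N}
\newcommand{\pa}{\mathsf a}
\newcommand{\pb}{\mathsf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\operatorname{signal}}
\newcommand{\noi}{\operatorname{noise}}

\title{The removable part of the sieve bias:\\ minimax rates under conditions on the Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

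\begin{abstract}
Andresen (2014) bounds the bias of a sieve profile estimator through the coupling, in the Hessian of the expected contrast, between the sieve and its complement. We determine what conditions of this kind allow for arbitrary estimators. For the least squares contrast with an unknown Hessian, the minimax risk equals, up to logarithmic factors, the value of a variational problem over chains of dimensions that exceed the sample size. For polynomial decay we solve this problem. Below the root-$n$ regime the exponent has infinitely many phases, any polynomial decoupling makes the sieve estimator suboptimal, and adaptation can cost a power of the sample size.
\end{abstract}

\noindent\emph{AMS 2000 Subject Classification:} Primary 62C20. Secondary 62G20, 62J05.

\section{Introduction}

This paper determines how much of the bias of a sieve profile estimator can be removed by other methods. We use the sequence space setting of \cite{A14} with the least squares contrast. The data are $n$ independent copies of $\xi=(Y,Z,X)$, where $Y\in\R$, $Z\in\R^p$ and $X=(X_1,X_2,\dots)$. For $(\theta,\eta)\in\R^p\times l^2$ put
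\[
\LL(\theta,\eta)=-\frac1{2n}\sum_{i=1}^n\big(Y^{(i)}-\theta^\top Z^{(i)}-\langle\eta,X^{(i)}\rangle\big)^2,
\qquad (\theta^*,\eta^*)=\operatorname*{argmax}\,\E\LL .
\]
The target is $\theta^*$, and the linear model need not be correct. Restricting $\eta$ to its first $m$ coordinates and maximizing $\LL$ gives the sieve profile estimator $\tilde\theta_m$. The same restriction in $\E\LL$ gives its biased target $\theta_m^*$. Split the Hessian after the first $p+m$ coordinates,
\[
\DF^2=-\nabla^2\E\LL=\begin{pmatrix}\DF_m^2&A_m\\A_m^\top&\mathcal H_m^2\end{pmatrix},
\]
and let $\breve D^{-2}$ and $\breve D_m^{-2}$ be the $\theta$-blocks of $\DF^{-2}$ and $\DF_m^{-2}$.

The expansions of Andresen and Spokoiny \cite{AS14} describe $\tilde\theta_m$ in terms of $\theta_m^*$ and $\breve D_m$. Andresen \cite{A14} passes to $\theta^*$ and $\breve D$ using the size of the discarded part $\varkappa^*$ of $\eta^*$ and the size of the block $A_m$. His condition $(\upsilon\varkappa)$ asks that the sieve decouple from its complement:
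\begin{equation}\label{eq:dec}
\|\mathcal H_m^{-1}A_m^\top\DF_m^{-1}\|\le\beta(m)\to0 .
\end{equation}
The estimator $\tilde\theta_m$ is defined only for $m\le n-p$, so the bias at $m\approx n$ always remains. If it is larger than $n^{-1/2}$, one wants to know whether another estimator does better under the same conditions, and by how much.

Theorem \ref{th:main} answers this up to logarithmic factors, for general rates of decay and for both $\theta^*$ and $\breve D^2$. Decoupling within the nuisance block has no influence on the order of the worst case sieve bias, but it determines how much of that bias is removable. Suppose that the sieve bias is of order $m^{-s}$ with $s<1/2$, and that the nuisance block decouples at rate $m^{-\gamma}$. As $\gamma$ grows from zero, the minimax exponent moves from the sieve exponent $s$ to the exponent $2s/(1+2s)$ of an orthonormal design. It passes through infinitely many phases, which Theorem \ref{th:exp} gives explicitly. Theorem \ref{th:adapt} shows that no single estimator attains all the minimax exponents.

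The closest earlier work is the following. The product form of the sieve bias in partially linear models appears in \cite{DN94}, and \cite{CJN18} allows $m$ proportional to $n$. The exponent $2s/(1+2s)$ is familiar from quadratic functionals \cite{BR88,BM95}. Robins et al.\ \cite{RLTV08,RLMTV17} attain it with higher order influence functions in H\"older models whose design density is smooth enough, and suggest on heuristic grounds that it fails otherwise. Slower rates for design densities without smoothness were recently proved in related problems \cite{AL26,HL26}. In linear regression with an unstructured unknown covariance, Verzelen and Gassiat \cite{VG18} prove an impossibility result for the explained variance. Kong and Valiant \cite{KV18} give upper and lower bounds on the sample size needed for a given accuracy, and Lu \cite{L26} treats linear functionals in the proportional regime. We know of no earlier matching bounds on the scale \eqref{eq:dec}, which lies between a known and an unstructured Hessian. On this scale the least favourable laws have to link many different dimensions at once.

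We borrow three devices. Products of moments are estimated from independent observations as in \cite{RLTV08,KV18}, and they are truncated along a hyperbola as in \cite{RLTV08,RLMTV17}. The lower bound uses a prior that cancels a determinant in the likelihood, an idea which to our knowledge is due to \cite{VG18}. The main new point is a duality: every term of our estimator defines a chain, and every chain defines a pair of Gaussian mixtures whose distance we can control.

\section{Main result}

Let $\Sigma=\E[XX^\top]$ be the nuisance block of $\DF^2$ and let $h=\Sigma^{-1}\E[XZ^\top]$ be the least favourable direction. Subscripts $\le m$ and $>m$ select coordinates, and $\|\cdot\|$ is the Euclidean or spectral norm. Fix $K\ge12$ and three nonincreasing functions $\pa,\pb,\beta:[1,\infty)\to(0,1]$, called profiles. The following conditions are imposed for all $m\in\N$.

\begin{description}
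\item[$(\boldsymbol\varkappa)$] The nuisance parameter satisfies $\|\eta^*_{>m}\|\le K\pa(m)$.
\item[$(\boldsymbol{\theta\varkappa})$] The least favourable direction satisfies $\|h_{>m}\|\le K\pb(m)$.
\item[$(\boldsymbol{\eta\varkappa})$] The nuisance block satisfies $\|\Sigma_{>m,\le m}\|\le K\beta(m)$.
\end{description}
Let $\PP=\PP(\pa,\pb,\beta)$ be the set of laws of $\xi$ that satisfy these conditions and the moment condition $(\mathcal M)$ of Section \ref{sec:cond}.

\begin{remark}
The matrix $A_m^\top$ consists of $\Sigma_{>m,\le m}$ and $\Sigma_{>m,\le m}h_{\le m}+\Sigma_{>m,>m}h_{>m}$. So under $(\mathcal M)$, and up to constants, \eqref{eq:dec} is equivalent to $(\theta\varkappa)$ and $(\eta\varkappa)$ with $\pb=\beta$. We allow the two parts to decay at different rates.
\end{remark}

A \emph{chain} consists of $N\ge0$ real \emph{nodes} $m_1,\dots,m_N\ge n$ and of \emph{links} $\delta_0,\dots,\delta_N\in(0,1]$ such that at every node $j$
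\begin{equation}\label{eq:chain}
\delta_0\cdots\delta_{j-1}\le\pa(m_j),\qquad
\delta_j\cdots\delta_N\le\pb(m_j),\qquad
\delta_i\le\beta(m_j)\ \text{ for } i\in\{j-1,j\}\setminus\{0,N\}.
\end{equation}
Define
\[
\sig=\prod_{j=0}^N\delta_j,\qquad
\noi=\frac1{\sqrt n}\prod_{j=1}^N\sqrt{\frac{m_j}n},\qquad
\eps_n=\eps_n(\pa,\pb,\beta)=\sup_{\text{chains}}\min\{\sig,\noi\}.
\]
The chain with $N=0$ and $\delta_0=1$ shows that $\eps_n\ge n^{-1/2}$. A chain describes a path of correlations from $Y$ to $Z$ through $N$ unknown directions, the $j$th of which is hidden among $m_j$ coordinates. The signal is the effect of this path on $\theta^*$, and the noise is the accuracy with which the effect can be measured.

\begin{theorem}\label{th:main}
Let the profiles satisfy the regularity condition $(\mathcal R)$ of Section \ref{sec:cond}. There are $c,C>0$, depending only on $p$, $K$ and the profiles, such that for all large $n$
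\[
c\,\eps_n\ \le\ \inf_{\hat\theta}\,\sup_{P\in\PP}\E_P\|\hat\theta-\theta^*\|\ \le\ C(\log n)^C\eps_n .
\]
The same bounds hold for the estimation of $\breve D^2$, with $\eps_n(\pb,\pb,\beta)$ in place of $\eps_n$. Both lower bounds hold already over the centred Gaussian laws in $\PP$.
\end{theorem}

The estimator is explicit and computable in polynomial time. For comparison we record the behaviour of the sieve estimator, which is essentially known \cite{DN94,CJN18}.

\begin{proposition}\label{pr:sieve}
Let $\pa$ and $\pb$ satisfy $(\mathcal R)$. Then $\sup_{\PP}\|\theta_m^*-\theta^*\|\asymp\pa(m)\pb(m)$. Over the centred Gaussian laws in $\PP$, the maximal risk of $\tilde\theta_m$ is at least $c\,\pa(n)\pb(n)$ for every $m\le n-p$. It is at most $C(n^{-1/2}+\pa(n)\pb(n))$ for $m=\lfloor n/2\rfloor$ and large $n$. All this holds for any $\beta$, and also without $(\eta\varkappa)$.
\end{proposition}

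\begin{remark}
The upper bound of Theorem \ref{th:main} is proved for the least squares contrast only, whereas \cite{A14} allows general contrasts. Condition $(\mathcal M)$ covers Gaussian and sub-Gaussian designs, but not series expansions in a covariate of fixed dimension. We do not determine the logarithmic factor.
\end{remark}

\section{Application to polynomial decay}

Let $\pa(m)=m^{-a}$, $\pb(m)=m^{-b}$ and $\beta(m)=m^{-\gamma}$ with $a,b,\gamma>0$, and write $\PP(a,b,\gamma)$ for the class. An example is the regression
\[
Y=\theta^{*\top}Z+\int_0^1f\,d\mathbb X+\text{error}
\]
on a Gaussian noise $d\mathbb X$ with unknown covariance operator $I+\mathcal K$, expanded in the trigonometric basis. The three conditions hold if $f$ and the least favourable direction are bounded in the periodic Sobolev spaces $H^a$ and $H^b$, and $\mathcal K$ is bounded from $L^2$ to $H^\gamma$.

Put $s=a+b$, $\mu=(1-\gamma/a)_+$ and $\nu=(1-\gamma/b)_+$. For integers $k,i,j\ge0$ let
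\[
\Lambda_{kij}=\frac{k+1+\sum_{l=1}^i\mu^l+\sum_{l=1}^j\nu^l}{s+k\gamma}.
\]

\begin{theorem}\label{th:exp}
For $n\ge2$ we have $\eps_n=n^{-r}$, where
\begin{equation}\label{eq:r}
r=r(a,b,\gamma)=\min\Big\{\frac12,\ \min_{k,i,j\ge0}\frac{k+i+j+2}{\Lambda_{kij}+2}\Big\}.
\end{equation}
So the minimax risk for $\theta^*$ over $\PP(a,b,\gamma)$ is $n^{-r}$ up to a power of $\log n$.
\end{theorem}

In an extremal chain the numbers $\log m_l$ rise geometrically over $i$ nodes, stay constant over $k+1$ nodes and fall geometrically over $j$ nodes.

\begin{corollary}\label{co:phases}
If $s\ge1/2$, then $r=1/2$. If $s<1/2$, the following hold.
\begin{enumerate}
\item[(i)] $s<r\le2s/(1+2s)$. For every choice of $m=m(n)$ the sieve estimator therefore misses the minimax rate by a power of $n$.
\item[(ii)] $r=2s/(1+2s)$ if and only if $\gamma\ge(1-2s)\max\{a/2,\ b/2,\ s/(3+2s)\}$.
\item[(iii)] As $\gamma\to0$ we have $r=s+(1+o(1))\sqrt{2s(1-2s)\gamma}$, and $k+i+j\to\infty$ for the minimizers in \eqref{eq:r}. In particular there are infinitely many phases.
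\item[(iv)] Let $(\eta\varkappa)$ be dropped, or imposed only with $\beta(m)=m^{-o(1)}$. Then the minimax risk over centred Gaussian laws is $n^{-s+o(1)}$, and $\tilde\theta_{\lfloor n/2\rfloor}$ attains this exponent.
\end{enumerate}
\end{corollary}

For quadratic functionals in white noise, unknown smoothness costs only a logarithmic factor \cite{EL96}. Here the union of two classes with the same exponent can have a smaller one.

\begin{theorem}\label{th:adapt}
Let $r=r(a,b,\gamma)$, and suppose that $2a\le b$ and $b+2a+2\gamma<r\le1/4$. This holds, for instance, if $a=\gamma=0.001$ and $b=0.1$. Put $b'=r/(2-2r)-a$. Then $r(a,b',1)=r$, but there are $t<r$ and $c>0$ such that for all large $n$
\[
\inf_{\hat\theta}\ \sup_{P\in\PP(a,b,\gamma)\cup\PP(a,b',1)}\E_P\|\hat\theta-\theta^*\|\ge c\,n^{-t}.
\]
\end{theorem}

\appendix
\section{Appendix}

\subsection{The conditions}\label{sec:cond}

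\begin{description}
\item[$(\mathcal M)$] $\DF^2\ge K^{-1}I$, and $\E\langle v,\xi\rangle^4\le K\|v\|^4$ for all finitely supported $v$.
\item[$(\mathcal R)$] There is $c_0\in(0,1)$ such that each profile $f$ satisfies $f(2m)\ge c_0f(m)$ and $f(m)\le m^{-c_0}$ for $m\ge1$.
\end{description}
Under $(\mathcal M)$ the series $\langle\eta,X\rangle$ converges in $L^2$, $\breve D^2\ge K^{-1}I$ and $\|\theta^*\|\le K$. A centred Gaussian law whose covariance has spectrum in $[1/2,2]$ satisfies $(\mathcal M)$.

Under $(\mathcal R)$ each profile is bounded below by a constant times a negative power of $m$. Hence $\pb\le C\pa^{\tau_0}$ for some $\tau_0\in(0,1]$. A chain with $N\ge1$ has signal at most $n^{-c_0(N+1)}$, so $\eps_n$ decays polynomially.

To \emph{delete} a node means to remove it and replace its two links by their product. This preserves the signal, and it preserves \eqref{eq:chain} at any other node where \eqref{eq:chain} held. Below, $c$ and $C$ may change from line to line, and $x\lesssim y$ means $x\le C(\log n)^Cy$.

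Let $\Pi_m$ be the projection in $L^2(P)$ onto the span of $X_1,\dots,X_m$, with the closed span for $m=\infty$. Put
\[
\Psi(R,R')=\E\big[(R-\Pi_\infty R)(R'-\Pi_\infty R')\big],\qquad R^*=Y-\theta^{*\top}Z .
\]
The normal equations give $\Pi_\infty R^*=\langle\eta^*,X\rangle$, $\Psi(R^*,Z_k)=0$ and $\Psi(Z_k,Z_{k'})=(\breve D^2)_{kk'}$. By $(\varkappa)$ and $(\theta\varkappa)$,
\begin{equation}\label{eq:tails}
\|(\Pi_\infty-\Pi_m)R^*\|_{L^2}\le C\pa(m),\qquad\|(\Pi_\infty-\Pi_m)Z_k\|_{L^2}\le C\pb(m).
\end{equation}

\subsection{Proof of Theorem \ref{th:main}: the upper bound}

In this subsection $m_l=2^l\lceil n^{1/8}\rceil$ for $0\le l\le L_*$, where $n^2\le m_{L_*}<2n^2$. Split the coordinates into the blocks $J_0=\{1,\dots,m_0\}$ and $J_l=\{m_{l-1}+1,\dots,m_l\}$. Subscripts $l,l',L$ on vectors and matrices refer to these blocks. Put $a_0=b_0=1$ and $\omega_0=n^{-1/8}$, and for $l\ge1$ put
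\[
a_l=\pa(m_l),\qquad b_l=\pb(m_l),\qquad\omega_l=\beta(m_l)\vee n^{-1/2}.
\]
All $\omega_l$ are at most $n^{-c_0/8}$.

\begin{lemma}\label{le:pre}
From half of the sample one can compute a symmetric block diagonal matrix $F$ with the following property. With probability at least $1-Cn^{-1/2}$ we have $\|F\|+\|F^{-1}\|\le C$, and $G=F\Sigma_{\le m_{L_*},\le m_{L_*}}F-I$ satisfies $\|G_{ll'}\|\lesssim\omega_{l\vee l'}$ for all $l,l'$.
\end{lemma}

\begin{proof}
The empirical version $\hat\Sigma_{00}$ of the block $\Sigma_{00}$ has mean squared Frobenius error at most $Cm_0^2/n\le Cn^{-3/4}$. So its error exceeds $\omega_0$ with probability at most $Cn^{-1/2}$. For $m_0<k\le m_{L_*}$ estimate $\E X_k^2$ by the median $\hat\sigma_k$ of $\lceil24\log n\rceil$ group means. By the inequalities of Chebyshev and Hoeffding, each error exceeds $C\sqrt{\log n/n}$ with probability at most $n^{-3}$. Let $F$ consist of $\hat\Sigma_{00}^{-1/2}$ and the diagonal entries $\hat\sigma_k^{-1/2}$, and take $F=I$ if these are undefined.

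The bounds on $F$ and $G_{00}$ follow from $(\mathcal M)$. For $l\ne l'$ the claim follows from $(\eta\varkappa)$ and $(\mathcal R)$. For $l=l'\ge1$ bisect $J_l$ repeatedly. This writes the off-diagonal part of $\Sigma_{ll}$ as a sum of $O(\log n)$ matrices, one for each generation. Each is a direct sum of matrices $\left(\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right)$, where $B$ is a submatrix of some $\Sigma_{>m,\le m}$ with $m\ge m_{l-1}$. So each has norm at most $K\beta(m_{l-1})\le C\omega_l$.
\end{proof}

We condition on this half of the sample, assume that the event of the lemma occurs, and replace $X_{\le m_{L_*}}$ by $FX_{\le m_{L_*}}$. The projections $\Pi_{m_l}$ do not change, and $(\mathcal M)$ holds with another constant.

Let $R'$ be a coordinate of $Z$. Let either $R=R^*$ and $\tau=1$, or let $R$ be a coordinate of $Z$ and $\tau=\tau_0$. In both cases $\|(\Pi_\infty-\Pi_m)R\|_{L^2}\le C\pa(m)^\tau$. Put $u=\E[XR]$ and $w=\E[XR']$. Let $\eta^L$ and $h^L$ be the coefficient vectors of $\Pi_{m_L}R$ and $\Pi_{m_L}R'$. They satisfy
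\begin{equation}\label{eq:normal}
\eta_l^L=u_l-\sum_{l'\le L}G_{ll'}\eta_{l'}^L,\qquad h_l^L=w_l-\sum_{l'\le L}G_{ll'}h_{l'}^L\qquad(l\le L).
\end{equation}
Define also $x_L=u_L-\sum_{l<L}G_{Ll}\eta_l^{L-1}$.

\begin{lemma}\label{le:tel}
We have $\|\eta_l^L\|\le Ca_l^\tau$, $\|x_L\|\le Ca_L^\tau$ and $\|h_l^L\|\le Cb_l$. Moreover
\[
\Big|\Psi(R,R')-\E[RR']+\sum_{L=0}^{L_*}\langle x_L,h_L^L\rangle\Big|\le C\eps_n^\tau .
\]
\end{lemma}

\begin{proof}
Set $\Pi_{m_{-1}}=0$ and $\eta^{-1}=0$. Then
\[
\|\eta_l^L\|\le\|\eta^L-\eta^{l-1}\|\le C\|(\Pi_{m_L}-\Pi_{m_{l-1}})R\|_{L^2}\le Ca_l^\tau,
\]
and $h_l^L$ is treated in the same way. Let $P_L=\Pi_{m_L}-\Pi_{m_{L-1}}$. We have $x_L=\E[X_{J_L}P_LR]$, which gives the bound on $x_L$. It also gives
\[
\E[P_LR\cdot P_LR']=\E[P_LR\cdot\Pi_{m_L}R']=\langle x_L,h_L^L\rangle .
\]
These terms sum to $\E[\Pi_\infty R\cdot\Pi_\infty R']=\E[RR']-\Psi(R,R')$, up to an error of at most $C\pa(n^2)^\tau\pb(n^2)$. The chain with the single node $n^2$ and links $\pa(n^2),\pb(n^2)$ has noise $1$. Hence $\pa(n^2)\pb(n^2)\le\eps_n$.
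\end{proof}

We now iterate \eqref{eq:normal}, and stop each branch as soon as the required accuracy allows. For $e>0$ define recursively
\begin{align*}
\eta_l^L[e]&=\mathbf 1\{e<a_l\}\Big(u_l-\sum_{l'\le L}G_{ll'}\,\eta_{l'}^L[e/\omega_{l\vee l'}]\Big),\\
h_l^L[e]&=\mathbf 1\{e<b_l\}\Big(w_l-\sum_{l'\le L}G_{ll'}\,h_{l'}^L[e/\omega_{l\vee l'}]\Big),\\
x_L[e]&=\mathbf 1\{e<a_L\}\Big(u_L-\sum_{l<L}G_{Ll}\,\eta_l^{L-1}[e/\omega_L]\Big).
\end{align*}
These vanish for $e\ge1$, and each step multiplies $e$ by at least $n^{c_0/8}$. So for $e\ge n^{-1/2}$ the depth of the recursion is bounded by a constant. Let $k_n$ be the largest integer with $2^{-k_n}>\eps_n$, and put
\begin{equation}\label{eq:psin}
\Psi_n(R,R')=\E[RR']-\sum_{L=0}^{L_*}\sum_{k=1}^{k_n}\big\langle x_L[2^{-k}]-x_L[2^{1-k}],\ h_L^L[2^{k-k_n}]\big\rangle .
\end{equation}

\begin{lemma}\label{le:bias}
$|\Psi_n(R,R')-\Psi(R,R')|\lesssim\eps_n^\tau$.
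\end{lemma}

\begin{proof}
We claim that for $e\ge n^{-1/2}$
\[
\|\eta_l^L-\eta_l^L[e]\|\lesssim e^\tau,\qquad\|x_L-x_L[e]\|\lesssim e^\tau,\qquad\|h_l^L-h_l^L[e]\|\lesssim e .
\]
If the indicator vanishes, this follows from Lemma \ref{le:tel}. Otherwise subtract the recursion from \eqref{eq:normal}, or from the definition of $x_L$, and use induction on the depth. There are $O(\log n)$ terms, and each is $\lesssim\omega(e/\omega)^\tau\le e^\tau$ for the relevant $\omega$, with $1$ in place of $\tau$ for $h$. The depth is bounded, so the power of $\log n$ stays bounded.

Since $x_L[1]=0$, the difference between $\langle x_L,h_L^L\rangle$ and the inner sum in \eqref{eq:psin} is
\[
\big\langle x_L-x_L[2^{-k_n}],h_L^L\big\rangle+\sum_{k=1}^{k_n}\big\langle x_L[2^{-k}]-x_L[2^{1-k}],\ h_L^L-h_L^L[2^{k-k_n}]\big\rangle .
\]
Every term is $\lesssim2^{-\tau k_n}\le2\eps_n^\tau$, because $2^{-\tau k}2^{k-k_n}\le2^{-\tau k_n}$. Now apply Lemma \ref{le:tel}.
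\end{proof}

Expand the recursions in \eqref{eq:psin}. The double sum becomes a signed sum of $\lesssim1$ monomials
\begin{equation}\label{eq:mon}
u_{l_1}^\top G_{l_1l_2}\cdots G_{l_{N-1}l_N}w_{l_N},\qquad1\le N\le N_0,
\end{equation}
where $N_0$ is a constant. The list of monomials depends only on $n$ and the profiles.

\begin{lemma}\label{le:dual}
Every monomial in the list satisfies $n^{-1}\prod_{j=1}^N(1\vee m_{l_j}/n)\le\eps_n^2$.
\end{lemma}

\begin{proof}
The monomial comes from some $\langle x_L[e],h_L^L[e']\rangle$ with $ee'>\eps_n$. Let $q$ be the position at which the two factors meet, so that $l_q=L\ge l_j$ for all $j$. Put $\delta_j=\omega_{l_j\vee l_{j+1}}$ for $1\le j<N$. Define $\delta_0$ and $\delta_N$ by $\delta_0\cdots\delta_{q-1}=e$ and $\delta_q\cdots\delta_N=e'$.

The indicators in the recursion say that $\delta_0\cdots\delta_{j-1}<a_{l_j}$ for $j\le q$. The same holds for $j>q$, since then $\delta_0\cdots\delta_{j-1}\le e<a_L\le a_{l_j}$. Symmetrically, $\delta_j\cdots\delta_N<b_{l_j}$ for all $j$. In particular all links are at most $1$. Their product $ee'$ exceeds $n^{-1/2}$, so each of them does. Hence $\delta_j=\beta(m_{l_j}\vee m_{l_{j+1}})$ for $1\le j<N$, unless $l_j=l_{j+1}=0$.

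Thus \eqref{eq:chain} holds at every node with $m_{l_j}\ge n$. Deleting the other nodes leaves a chain whose signal exceeds $\eps_n$. By the definition of $\eps_n$, its noise is at most $\eps_n$.
\end{proof}

Split the second half of the sample into $N_0+1$ groups of size at least $cn$. Write \eqref{eq:mon} as $B_0B_1\cdots B_N$ and replace $B_j$ by its unbiased empirical version $\hat B_j$ from group $j$. Replace $\E[RR']$ by its empirical version as well. This turns $\Psi_n$ into a statistic $\hat\Psi(R,R')$ that is bilinear in $(R,R')$.

\begin{lemma}\label{le:var}
$\E\big(\hat\Psi(R,R')-\Psi_n(R,R')\big)^2\lesssim\eps_n^2$.
\end{lemma}

\begin{proof}
By $(\mathcal M)$ we have $\|B_j\|\le C$ and $\E(v^\top(\hat B_j-B_j)v')^2\le C\|v\|^2\|v'\|^2/n$ for fixed $v,v'$. Summing over the rows gives $\E\|\hat B_jv'\|^2\le C(1\vee m_{l_j}/n)\|v'\|^2$ for $j\ge1$. Now
\[
\hat B_0\cdots\hat B_N-B_0\cdots B_N=\sum_{j=0}^NB_0\cdots B_{j-1}(\hat B_j-B_j)\hat B_{j+1}\cdots\hat B_N .
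\]
By independence, each summand has second moment at most $Cn^{-1}\prod_{i=1}^N(1\vee m_{l_i}/n)$. Apply Lemma \ref{le:dual} and sum over the monomials. The empirical version of $\E[RR']$ has variance at most $C/n$.
\end{proof}

Put $\hat H_{kk'}=\hat\Psi(Z_{k'},Z_k)$ and $\hat g_k=\hat\Psi(Y,Z_k)$. Let $\hat\theta$ be the projection of $\hat H^{-1}\hat g$ onto the ball of radius $K$, or $0$ if $\hat H$ is singular. By Lemma \ref{le:bias} with $\tau=\tau_0$, the mean of $\hat H$ tends to $\breve D^2$ uniformly. By Lemma \ref{le:var}, $\|\hat H^{-1}\|\le2K$ outside an event of probability $\lesssim\eps_n^2$.

Bilinearity gives $(\hat g-\hat H\theta^*)_k=\hat\Psi(R^*,Z_k)$. Since $\Psi(R^*,Z_k)=0$, the two lemmas with $\tau=1$ show that $\E\|\hat g-\hat H\theta^*\|\lesssim\eps_n$. On the exceptional events, including that of Lemma \ref{le:pre}, the loss is at most $2K$. Therefore $\E\|\hat\theta-\theta^*\|\lesssim\eps_n$.

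To estimate $\breve D^2$, run the construction with $\pb$ in place of $\pa$ and truncate the entries of $\hat H$ to $[-K,K]$. Lemma \ref{le:bias} then applies to the coordinates of $Z$ with $\tau=1$. \qed

\subsection{Proof of Theorem \ref{th:main}: the lower bound}\label{sec:low}

We take $p=1$. For larger $p$, append independent standard normal coordinates to $Z$.

Fix $N\ge1$ and disjoint sets $I_1,\dots,I_N\subset\N$ of finite sizes $d_j\ge400n$. Fix a symmetric $\Delta\in\R^{N\times N}$ and $U=(u,w)\in\R^{N\times2}$ with $\|\Delta\|,\|U\|\le1/20$. Put $\Gamma=I+\Delta$ and $Q=\Gamma^{-1}-I=-\Delta\Gamma^{-1}$, so that $\|Q\|\le1/19$.

Let $\mathcal V$ be the set of matrices $V=(v_1,\dots,v_N)$ whose column $v_j\in l^2$ is supported on $I_j$ and has norm at most $2$. For $V\in\mathcal V$ define the Gaussian law $P_V$ by
\[
X\sim\ND\big(0,(I+VQV^\top)^{-1}\big),\qquad
\binom YZ=U^\top\Gamma^{-1}V^\top X+\zeta,\qquad\zeta\sim\ND(0,I_2-U^\top\Gamma^{-1}U),
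\]
with $\zeta$ independent of $X$. Its covariance has spectrum in $[1/2,2]$, and
\begin{equation}\label{eq:par}
\begin{gathered}
\theta^*=-\frac{u^\top\Gamma^{-1}w}{1-w^\top\Gamma^{-1}w},\qquad h=V\Gamma^{-1}w,\qquad\eta^*=V\Gamma^{-1}u-\theta^*h,\\
\Sigma=I+VMV^\top,\qquad M=\Delta\Gamma^{-1}(I+V^\top VQ)^{-1}.
\end{gathered}
\end{equation}
Note that $\theta^*$ does not depend on $V$. The norm of each row of $M$ is at most twice that of the same row of $\Delta$. We give $V$ the prior density proportional to
\[
\mathbf 1_{\mathcal V}(V)\,\det(I+VQV^\top)^{-n/2}\exp\Big(-\frac12\sum_jd_j\|v_j\|^2\Big).
\]
This prior does not depend on $U$.

Let $\mathbf Y,\mathbf Z\in\R^n$ and $\mathbf X$ denote the sample, and let $\mathbf X_j\in\R^{n\times d_j}$ consist of the columns of $\mathbf X$ in $I_j$. Put $W_j=\mathbf X_j\mathbf X_j^\top/d_j$ and $T_j=I_n-W_j$, and let $W$ and $T$ be the block diagonal matrices with these blocks. Next to $W$ or $T$, the matrices $\Delta,\Gamma,Q,U$ stand for their Kronecker products with $I_n$.

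\begin{lemma}\label{le:mix}
Let $\mathcal E$ be the event that $\|T_j\|\le\rho_j:=10\sqrt{n/d_j}$ for all $j$. Under the mixture, $\mathcal E$ has probability $1-o(1)$. For $\mathbf X\in\mathcal E$, the conditional law of $(\mathbf Y,\mathbf Z)$ given $\mathbf X$ is within $N/n$ in total variation of
\[
\ND(0,\ I_{2n}-U^\top\Phi U),\qquad\Phi=(I+T\Delta)^{-1}T=\sum_{k\ge0}(-T\Delta)^kT .
\]
\end{lemma}

\begin{proof}
Given $V$, we can write $d_jW_j=\Xi\Xi^\top+M_{jj}(\Xi v_j)(\Xi v_j)^\top$ with a standard Gaussian $n\times d_j$ matrix $\Xi$. Here $|M_{jj}|\|v_j\|^2\le1$. With probability at least $1-2e^{-n/2}$ the singular values of $\Xi$ lie within $2\sqrt n$ of $\sqrt{d_j}$ \cite[Theorem II.13]{DS01}. With probability at least $1-2/n$ the rank one term has norm at most $2n$. This proves the first claim.

The prior cancels the determinant in the likelihood of $\mathbf X$. With $g=(\mathbf X_jv_j)_j\in\R^{Nn}$, the posterior density of $V$ given $\mathbf X$ is therefore proportional to
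\[
\mathbf 1_{\mathcal V}(V)\exp\Big(-\frac12\sum_jd_j\|v_j\|^2-\frac12g^\top(Q\otimes I_n)g\Big).
\]
Since $\rho_j\le1/2$, on $\mathcal E$ we have $\|g\|^2\le\frac32\sum_jd_j\|v_j\|^2$. So without the indicator this defines a centred Gaussian law under which $\operatorname{Cov}(v_j)\le2I/d_j$. By Chebyshev's inequality that law gives $\{\|v_j\|>2\}$ probability at most $2/d_j$. Dropping the indicator thus changes the posterior by at most $N/n$ in total variation.

Without the indicator and the term in $Q$ we would have $g\sim\ND(0,W)$. With that term, $g\sim\ND(0,(W^{-1}+Q)^{-1})$. Now $(\mathbf Y,\mathbf Z)$ is $U^\top\Gamma^{-1}g$ plus independent Gaussian noise. So it is centred Gaussian with covariance $I_{2n}-U^\top\Phi'U$, where
\[
\Phi'=\Gamma^{-1}-\Gamma^{-1}\big(W^{-1}-I+\Gamma^{-1}\big)^{-1}\Gamma^{-1}.
\]
If $T$ is invertible, then $(W^{-1}-I)^{-1}=T^{-1}-I$, and Woodbury's identity gives $\Phi'=(\Gamma+T^{-1}-I)^{-1}=\Phi$. The general case follows by continuity.
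\end{proof}

The covariances in Lemma \ref{le:mix} are at least $I/2$. For two such matrices $C_1,C_2$, the symmetrized Kullback--Leibler divergence is $\frac12\operatorname{tr}[(C_1-C_2)(C_2^{-1}-C_1^{-1})]\le2\|C_1-C_2\|_F^2$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\ND(0,C_1),\ND(0,C_2)\big)\le\sqrt{2n}\,\|C_1-C_2\| .
\end{equation}

Take a chain whose signal and noise are at least $\eps_n/2$. If $N=0$, then $\eps_n\le2n^{-1/2}$. The bound then follows from the parametric submodel $Y=\theta Z+\zeta$, in which $Z,\zeta,X_1,X_2,\dots$ are independent standard normal.

Let $N\ge1$. By $(\mathcal R)$, $N$ is bounded by a constant. Decrease $\delta_0$ so that $\sig=\eps_n/2\le\noi$. Put $d_j=\lceil400m_j\rceil$, so that $\rho_j\le\sqrt{n/m_j}$. Lay out the $I_j$ as consecutive intervals in order of increasing size. Then $I_j\subset[1,Nd_j]$, and $(\mathcal R)$ gives for each profile $f$
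\begin{equation}\label{eq:lay}
f(m_j)\le Cf(m)\quad\text{whenever }\max I_j>m .
\end{equation}
Let $\lambda>0$ be a small constant; the constants $C$ below do not depend on it. Put
\[
\Delta=\lambda\sum_{j=1}^{N-1}\delta_j(e_je_{j+1}^\top+e_{j+1}e_j^\top),\qquad u=\lambda\delta_0e_1,\qquad w=\pm\lambda\delta_Ne_N .
\]
The two signs define two mixtures.

For $j\le k$, the block $\Phi_{jk}$ is a sum over the walks from $j$ to $k$ on the path $1,\dots,N$. Each walk visits all vertices and edges between $j$ and $k$. There are at most $2^i$ walks with $i$ steps, and each further step contributes a factor of at most $\lambda$. Hence on $\mathcal E$
\begin{equation}\label{eq:walk}
\|\Phi_{jk}\|\le C\rho_j\cdots\rho_k\,\delta_j\cdots\delta_{k-1},\qquad
|(\Gamma^{-1})_{jk}|\le C\delta_j\cdots\delta_{k-1}.
\end{equation}
The second bound comes from the same argument with $T=I$.

\emph{The laws belong to $\PP$.} By \eqref{eq:par} and \eqref{eq:walk}, $|\theta^*|\le C\lambda\,\delta_0\cdots\delta_N$. Together with \eqref{eq:chain} this gives, for all $V\in\mathcal V$,
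\[
\|\eta^*_{I_j}\|\le C\lambda\pa(m_j),\qquad\|h_{I_j}\|\le C\lambda\pb(m_j),\qquad\|(\Sigma-I)_{I_j,\,\cdot}\|\le C\lambda\beta(m_j).
\]
All three vanish outside the sets $I_j$. By \eqref{eq:lay}, the three conditions of Section 2 hold with $C\lambda$ in place of $K$.

\emph{The targets are separated.} Since $\Gamma$ is tridiagonal, $|(\Gamma^{-1})_{1N}|=\lambda^{N-1}\delta_1\cdots\delta_{N-1}/\det\Gamma$. Hadamard's inequality gives $\det\Gamma\le1$. So the two values of $\theta^*$ have opposite signs and modulus at least $\lambda^{N+1}\eps_n/2$.

\emph{The mixtures are close.} The law of $\mathbf X$ is the same for both. The two matrices $U^\top\Phi U$ differ only in the sign of the off-diagonal block $\lambda^2\delta_0\delta_N\Phi_{1N}$ and its transpose. By Lemma \ref{le:mix}, \eqref{eq:tv} and \eqref{eq:walk}, the total variation distance is at most
\[
o(1)+C\lambda^2\sqrt n\prod_{j=0}^N\delta_j\prod_{j=1}^N\sqrt{n/m_j}=o(1)+C\lambda^2\,\frac{\sig}{\noi}\le\frac12
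\]
for small $\lambda$ and large $n$. Le Cam's two point inequality now gives the lower bound $c\eps_n$.

For $\breve D^2$, use a chain for $(\pb,\pb,\beta)$. Take $(Y+Z)/\sqrt2$ as the new $Z$ and an independent standard normal variable as the new $Y$. The new laws belong to $\PP$, with $\eta^*=0$, and the distance between the mixtures does not increase. Now
\[
\breve D^2=1-\tfrac12u^\top\Gamma^{-1}u-\tfrac12w^\top\Gamma^{-1}w-u^\top\Gamma^{-1}w,
\]
and its two values differ by at least $\lambda^{N+1}\eps_n(\pb,\pb,\beta)$. If $N=0$, use the scale family $Z\sim\ND(0,\sigma^2)$ instead. \qed

\subsection{Proof of Proposition \ref{pr:sieve}}

Since $\Psi(R^*,Z_k)=0$,
\[
\theta_m^*-\theta^*=\breve D_m^{-2}\,\E\big[(Z-\Pi_mZ)(R^*-\Pi_mR^*)\big]
=\breve D_m^{-2}\,\E\big[(\Pi_\infty-\Pi_m)Z\cdot(\Pi_\infty-\Pi_m)R^*\big].
\]
By \eqref{eq:tails} the norm is at most $C\pa(m)\pb(m)$. This order is attained with $\Sigma=I$: take $Y=\pa(m)X_{m+1}/10+\zeta_1$ and $Z=\pb(m)X_{m+1}/10+\zeta_2$, where $\zeta_1,\zeta_2,X_1,X_2,\dots$ are independent standard normal.

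Under a centred Gaussian law the regression of $Y$ on $(Z,X_{\le m})$ is a correct Gaussian linear model, with some error variance $\sigma_m^2\le K$. So $\tilde\theta_m-\theta_m^*$ has a symmetric law, and $\E\|\tilde\theta_m-\theta^*\|\ge\|\theta_m^*-\theta^*\|$. For $m<n-p-1$, the formula for the mean of an inverse Wishart matrix shows that its covariance is $\sigma_m^2\breve D_m^{-2}/(n-m-p-1)$. \qed

\subsection{Proofs of Theorem \ref{th:exp} and Corollary \ref{co:phases}}

Write the nodes of a chain as $m_l=n^{y_l}$ and its signal as $n^{-t}$. Its noise is then $n^{-(N+1-\sum_ly_l)/2}$. If $\delta_0\cdots\delta_{l-1}=n^{-\pi_l}$, the conditions \eqref{eq:chain} read
\begin{equation}\label{eq:lp}
ay_l\le\pi_l\le t-by_l,\qquad\pi_{l+1}-\pi_l\ge\gamma\,(y_l\vee y_{l+1}).
\end{equation}

\begin{lemma}\label{le:lp}
If $N\ge1$, then $\sum_ly_l\le t\Lambda_{kij}$ for some $k,i,j\ge0$ with $k+i+j+1=N$.
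\end{lemma}

\begin{proof}
Let $y=y_q$ be the largest of the $y_l$. Define $x,x'\ge0$ by $\pi_q=(a+\gamma x)y$ and $t-\pi_q=(b+\gamma x')y$. Then $t=(s+\gamma x+\gamma x')y$.

Consider the $I=q-1$ nodes to the left of $q$. Put $z_l=y_{q-l}/y\le1$ and $S_l=z_1+\dots+z_l$, with $S_0=0$. By \eqref{eq:lp}, $az_l+\gamma(1+S_{l-1})\le a+\gamma x$, that is,
\[
\gamma(S_l-x)\le(a-\gamma)(1-z_l).
\]
If $\gamma\ge a$, this gives $S_l\le x$. If $\gamma<a$, substitute $z_l=S_l-S_{l-1}$. In both cases
\begin{equation}\label{eq:rec}
S_l-x\le\mu\,(1+S_{l-1}-x),\qquad1\le l\le I .
\end{equation}
Let $f$ be the linear interpolation on $[0,I]$ of the values $f(k)=k+\sum_{l=1}^{I-k}\mu^l$ at the integers. If $x<I$, take $k=\lfloor x\rfloor$ and iterate \eqref{eq:rec}, starting from $S_k\le k$. This gives
\[
S_I\le f(k)+(x-k)(1-\mu^{I-k})=f(x).
\]
If $x\ge I$, then $S_I\le I=f(I)$. The $I'=N-q$ nodes to the right of $q$ obey the same bound, with $x'$ and a function $\tilde f$ built from $\nu$ and $I'$. Hence
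\[
\frac1t\sum_ly_l\le\max_{0\le x\le I,\ 0\le x'\le I'}\frac{1+f(x)+\tilde f(x')}{s+\gamma x+\gamma x'} .
\]
On each cell of the integer grid this is a ratio of affine functions with positive denominator. So the maximum is attained at integers $x,x'$, where the value is $\Lambda_{x+x',\,I-x,\,I'-x'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
The $\Lambda_{kij}$ are bounded, so the minimum in \eqref{eq:r} is attained. A chain with $N=0$ has noise $n^{-1/2}\le n^{-r}$. If $N\ge1$ and $t<r$, Lemma \ref{le:lp} gives $\sum_ly_l\le r\Lambda_{kij}\le N+1-2r$, and the noise is again at most $n^{-r}$. Thus $\eps_n\le n^{-r}$.

The converse is clear if $r=1/2$. Otherwise let $(k,i,j)$ be a minimizer. Then $i=0$ if $\mu=0$, and $j=0$ if $\nu=0$. Put $t=r$ and $y=r/(s+k\gamma)$, and take for the pairs $(y_\cdot,\pi_\cdot)$, in this order,
\[
(y\mu^l,\ ay\mu^l)_{l=i,\dots,1},\qquad(y,\ (a+l\gamma)y)_{l=0,\dots,k},\qquad(y\nu^l,\ r-by\nu^l)_{l=1,\dots,j}.
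\]
They satisfy \eqref{eq:lp}, with equality in the condition on the gaps. The first coordinates sum to $r\Lambda_{kij}=N+1-2r$, so signal and noise both equal $n^{-r}$. Deleting any nodes smaller than $n$ only increases the noise, and it leaves a chain.
\end{proof}

\begin{lemma}\label{le:tent}
Let $t=s(1+x)$ with $x>0$. If $sx^2/(2\gamma)+x\le1-2t$, then $r\ge t$. If $sx^2/(2\gamma(1+x))-x\ge1-2t$, then $r\le t$.
\end{lemma}

\begin{proof}
The graph of $\phi(\pi)=(\min\{\pi/a,(t-\pi)/b\}-1)_+$ is a triangle over $[a,t-b]$ of height $x$ and area $sx^2/2$. In a chain with signal at least $n^{-t}$ we have $y_l-1\le\phi(\pi_l)$, and the $\pi_l$ are $\gamma$-separated. An interval of length $\ell$ contains at most $\ell/\gamma+1$ of them. Integrating over the level sets of $\phi$ gives $\sum_l(y_l-1)\le sx^2/(2\gamma)+x$. This proves the first claim.

For the second, let the $\pi_l$ be the points of $\gamma(1+x)\mathbb Z$ in $[a,t-b]$ and put $y_l=1+\phi(\pi_l)$. Then \eqref{eq:lp} holds, and in the same way $\sum_l(y_l-1)\ge sx^2/(2\gamma(1+x))-x$.
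\end{proof}

\begin{proof}[Proof of Corollary \ref{co:phases}]
A chain with $N\ge1$ has signal at most $n^{-s}$, which settles the case $s\ge1/2$. Let $s<1/2$.

(i) The triple $(0,0,0)$ gives $r\le r_0:=2s/(1+2s)$. Lemma \ref{le:tent} with small $x$ gives $r>s$. Now compare with Proposition \ref{pr:sieve}.

(ii) Put $y_0=r_0/s$ and $y=r_0/(s+k\gamma)\le y_0$, and note that $1-2r_0=y_0-1$. The term $(k,i,j)$ of \eqref{eq:r} is at least $r_0$ if and only if
\[
(k+1)(y-1)+\sum_{l=1}^i(y\mu^l-1)+\sum_{l=1}^j(y\nu^l-1)\le y_0-1 .
\]
For $(0,1,0)$ and $(0,0,1)$ this says $y_0(\mu\vee\nu)\le1$, that is, $\gamma\ge(1-2s)(a\vee b)/2$. In that case both sums are nonpositive for all triples, so only $i=j=0$ remains. For $k\ge1$ the inequality then says $\gamma\ge s(y_0-1)/(y_0+k)$. The strongest case is $k=1$, which is $\gamma\ge s(1-2s)/(3+2s)$.

(iii) Apply Lemma \ref{le:tent} with $x=c\sqrt{2(1-2s)\gamma/s}$, first for fixed $c<1$ and then for fixed $c>1$. This gives the expansion. A minimizer with $N=k+i+j+1$ satisfies $1-2r=r\Lambda_{kij}-N\le N(r/s-1)$, so $N\to\infty$.

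(iv) For each $\gamma>0$, the laws of Section \ref{sec:low} for $(a,b,\gamma)$ belong to the class if $\lambda$ is small. Let $\gamma\to0$ and use (iii) and Proposition \ref{pr:sieve}.
\end{proof}

\subsection{Proof of Theorem \ref{th:adapt}}

In the numerical example, Lemma \ref{le:tent} gives $r\ge0.105>b+2a+2\gamma$, and $r\le2s/(1+2s)<1/4$.

In general put $s'=a+b'=r/(2-2r)$, so that $2s'/(1+2s')=r$. Then $b'>0$ because $r>2a$, and $b'\le b$ because $r\le2s/(1+2s)$. Corollary \ref{co:phases}(ii) gives $r(a,b',1)=r$. Define
\[
y_1=t/s',\qquad y_2=3-2t-y_1,\qquad q=t-(a+\gamma)y_1 .
\]
At $t=r$ we have $y_1=2-2r$, $y_2=1$ and $b<q<r\le(y_1-1)/2$. So we can fix $t<r$ with $1<y_2<y_1<2$ and $by_2<q<(y_1-1)/2$. Put $m_j=n^{y_j}$, $\delta_0=m_1^{-a}$, $\delta_1=m_1^{-\gamma}$ and $\delta_2=n^{-q}$. Then
\begin{equation}\label{eq:ad}
\sqrt{n/m_1}\le\delta_2\le m_2^{-b}\le\delta_0,\qquad\delta_1\delta_2=m_1^{-b'},\qquad\delta_0\delta_1\delta_2=n^{-t}=\sqrt{m_1m_2/n^3}.
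\end{equation}

Use the construction of Section \ref{sec:low} with $N=2$ and with $d_j$ and $I_j$ chosen as there. Both mixtures have $u=\lambda\delta_0e_1$ and $w=\lambda\delta_2(\lambda\delta_1e_1+e_2)$. The first has $\Delta=\lambda\delta_1(e_1e_2^\top+e_2e_1^\top)$, and the second has $\Delta=0$. In both, $\|\eta^*\|\le C\lambda\delta_0$.

In the first mixture $\Gamma^{-1}w=\lambda\delta_2e_2$, so $h=\lambda\delta_2v_2$ and $\theta^*=0$. By \eqref{eq:par}, \eqref{eq:lay} and \eqref{eq:ad}, its laws lie in $\PP(a,b,\gamma)$ for small $\lambda$. In the second $\Sigma=I$, $h=Vw$ and $|\theta^*|\ge\lambda^3n^{-t}$. Its laws lie in $\PP(a,b',1)$.

We first compare the laws of $\mathbf X$. Let $V,V'$ be independent draws from the first prior, with matrices $M,M'$ as in \eqref{eq:par}, and put $O=V^\top V'$. A Gaussian integral shows that the $\chi^2$-divergence of the first law from the second satisfies
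\[
1+\chi^2=\E\det(I_2-MOM'O)^{-n/2}\le\E\exp\Big(Cn\delta_1^2\sum_{j=1}^2\langle v_j,v_j'\rangle^2\Big).
\]
The prior depends on $V$ only through the norms $\|v_j\|\le2$. So the directions of $v_1,v_2,v_1',v_2'$ are independent and uniform. A coordinate $z$ of a uniform unit vector in $\R^d$ satisfies $\E e^{xz^2}\le(1-2x/d)^{-1/2}$ for $0\le x<d/2$. Since $d_j\ge n$ and $\delta_1\to0$, we get $\chi^2\to0$.

On $\mathcal E$ the two covariances of Lemma \ref{le:mix} differ by $U^\top(\Phi-T)U$, where $\Phi$ belongs to the first mixture. Counting walks as before gives
\[
\|(\Phi-T)_{11}\|\le C\delta_1\rho_1^2\rho_2,\qquad\|(\Phi-T)_{12}\|+\|(\Phi-T)_{22}\|\le C\delta_1\rho_1\rho_2 .
\]
The two rows of $U$ have norms at most $2\lambda\delta_0$ and $\lambda\delta_2$. By \eqref{eq:ad},
\[
\|U^\top(\Phi-T)U\|\le C\lambda^2\delta_1\rho_1\rho_2\,(\delta_0^2\rho_1+\delta_0\delta_2+\delta_2^2)\le C\lambda^2\delta_0\delta_1\delta_2\rho_1\rho_2\le C\lambda^2n^{-1/2}.
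\]
By Lemma \ref{le:mix} and \eqref{eq:tv}, the two mixtures are within $o(1)+C\lambda^2$ in total variation. Le Cam's inequality completes the proof. \qed

\end{document}
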